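\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\by}{\mathbf y}
\newcommand{\ty}{\widetilde{\mathbf y}}
\newcommand{\be}{\mathbf e}
\newcommand{\bn}{\boldsymbol\nu}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Optimal tests for the constancy of functions of moments]
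{Optimal tests for the constancy of functions of moments under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the minimax separation rate for testing whether a smooth function
of the first $m$ moments of a time series, such as the variance, the skewness or
the kurtosis, is constant in time. The moments themselves and the serial
dependence are unknown and may vary under the hypothesis. If the parameter has
smoothness $\beta$, the moments have smoothness $\alpha$ and the physical
dependence measure decays with exponent $q>1$, the rate is
\[
 n^{-2\beta/(4\beta+1)}+n^{-\beta q/(2\beta+q)}+n^{-2\alpha q/(2\alpha+q)},
\]
where the last term is absent if the function has flat level sets. The rate is
attained, under $2m$ finite moments, by a U-statistic of bias-corrected local
sample moments. When the first term dominates, a self-normalized version is
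asymptotically standard normal under mild further conditions. It needs neither a
centring term nor an estimate of the long-run variance.
\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}

For real-valued observations $X_1,\dots,X_n$ and a smooth function $g$ of $m$
variables, consider the local parameter
\[
 \theta_t=g\big(\E X_t,\E X_t^2,\dots,\E X_t^m\big),\qquad 1\le t\le n.
\]
The variance, the skewness and the kurtosis are of this form. To test whether
$\theta_t$ is constant, one can estimate it on consecutive blocks and compare the
estimates by means of a U-statistic. \citet{SWFD} developed such a test for the
variance. \citet{DGS} proved a central limit theorem for general $g$, assuming
that the process is a stationary Bernoulli shift and that the number of blocks is
small compared to their length. They proposed to use it for testing the constancy
of higher order characteristics.

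Stationarity is a much stronger property than constancy of $\theta_t$. A series
with constant skewness may have a varying mean and variance, so that its moment
vector moves along a level set of $g$. Its long-run variance, which determines
the centring term of \citet{DGS}, may vary as well. This leads to two questions.
Which changes of $\theta_t$ can be told apart from such nuisance variation and
from serial dependence? And can a U-statistic of local sample moments detect all
of them?

Partial answers are known. For a signal of smoothness $\beta$ in Gaussian white
noise, the minimax separation rate is $n^{-2\beta/(4\beta+1)}$; see \citet{IS}.
\citet{KK} treated the variance in a regression model with i.i.d.\ noise and an
$\alpha$-H\"older mean. Building on \citet{DM} and \citet{De}, they obtained the
rate $n^{-2\beta/(4\beta+1)}+n^{-\beta}+n^{-2\alpha}$ for $\beta<1/2$. For
dependent data and general $g$, the closest result is due to \citet{Mi}. He
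constructs a bootstrap CUSUM test which tolerates nuisance variation. It requires
geometrically decaying dependence and a pilot estimator of the moments with mean
squared error $o(n^{-1/2})$, which he provides for H\"older exponents above $1/2$.
Related tests for non-stationary series are given by \citet{DWZ} and \citet{HM},
while \citet{Lu} study optimal detection of changes in the moments themselves.
We are not aware of a minimax theory for the constancy of $\theta_t$ which
accounts for both nuisance variation and dependence.

We answer both questions. Let $\beta$ be the smoothness of the parameter,
$\alpha$ that of the moment vector, and $q>1$ the decay exponent of the physical
dependence measure. We show that the minimax separation rate is
\begin{equation}\label{eq:rate}
 \rho_n=n^{-\frac{2\beta}{4\beta+1}}+n^{-\frac{\beta q}{2\beta+q}}
 +\kappa\, n^{-\frac{2\alpha q}{2\alpha+q}},
\end{equation}
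where $\kappa=1$ if the level sets of $g$ are curved and $\kappa=0$ if they are
flat. The first term is the price of noise. The second arises because independent
observations with a randomly oscillating parameter can have the same law as a
weakly dependent series with a constant parameter. The third arises in the
opposite way: moments which oscillate randomly along a curved level set produce a
weakly dependent series whose moments lie off that level set. As $q\to\infty$,
the three exponents tend to those of \citet{KK}. For the variance, the skewness
and the kurtosis, it follows that abrupt changes can be detected at the rate
$n^{-1/2}$ if and only if $\alpha\ge q/(4q-2)$.

The optimal test compares block estimates as in \citet{DGS}, from whom we also
take the cut-off of $g$ and the approximation by conditional expectations. Within
the blocks, we remove the bias of $g$ by a Taylor expansion whose factors are
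estimated from different parts of the sample. For independent data this idea goes
back to \citet{INK}; see \citet{ZLZ} and \citet{KL} for recent versions. Our pilot
estimator is a median of means \citep{NY}. The new difficulty is that products of
many dependent factors must be decoupled with the exact order of error, although
each factor has only two moments. This is achieved by damping the expansion at a
suitable level and by working on two time scales. The lower bounds use mixtures,
as do \citet{WBCL} for the effect of the mean on variance estimation and
\citet{LGS} for Gaussian change-point problems with dependence. The new step is
to show that a hidden signal of amplitude $a$ creates physical dependence of
order only $a^2$.

\section{Main results}

Let $(\varepsilon_u)_{u\in\Z}$ be i.i.d.\ and let
$X_t=\Phi_{n,t}((\varepsilon_u)_{u\in\Z})$, $1\le t\le n$, for measurable
functions $\Phi_{n,t}$. We assume $\E X_t^{2m}<\infty$ and put
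\[
 Y_t=(X_t,\dots,X_t^m)^\top,\qquad \mu_t=\E Y_t,\qquad \theta_t=g(\mu_t).
\]
For a function $Z$ of the innovations, $Z^{*,u}$ is obtained by replacing
$\varepsilon_u$ with an independent copy, as in \citet{Wu}. We write $|\cdot|$ for
the Euclidean norm and $\norm{\cdot}_p$ for the $\mathbb L^p$-norm.

Let $K\subset\R^m$ be a compact set of moment vectors of probability
distributions, with non-empty interior. We suppose that $g$ is infinitely
differentiable near $K$ and that $\nabla g\ne0$ on $K$. After multiplication by a
cut-off function which equals one near $K$, we may assume $g\in C_c^\infty(\R^m)$.
Fix $q>1$, $0<\alpha\le1$ and $L\ge1$. Our model consists of all laws of
$(X_1,\dots,X_n)$ which have a representation with the following properties.
\begin{enumerate}
\item[(A1)] $\norm{Y_t-Y_t^{*,u}}_2\le L(1+|t-u|)^{-q}$ for all $t$ and $u$.
\item[(A2)] All $\mu_t$ lie in $K$, and $\{1,\dots,n\}$ splits into at most $L$
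intervals on each of which $|\mu_s-\mu_t|\le L(|s-t|/n)^\alpha$.
\end{enumerate}
Thus the moments may jump, and the dependence structure may change arbitrarily
from one time point to the next.

For $\alpha\le\beta<\infty$ and $s=\lceil\beta\rceil-1$, let $\cH_\beta$ be the set
of functions $\vartheta\colon[0,1]\to[-L,L]$ for which $[0,1]$ splits into
intervals of length at least $1/L$, on each of which $\vartheta$ is $s$ times
differentiable and $|\vartheta^{(s)}(x)-\vartheta^{(s)}(y)|\le L|x-y|^{\beta-s}$.
The class $\cH_\infty$ of abrupt changes is defined by requiring $\vartheta$ to be
constant on these intervals. For $\beta=\infty$, the exponents in \eqref{eq:rate}
are read as limits, and $x^\beta=0$ for $0\le x\le1$. Put
\[
 d(\vartheta)^2=\int_0^1\Big(\vartheta(x)-\int_0^1\vartheta(y)\,dy\Big)^2dx .
\]
Within the model, we test
\begin{align*}
 H_0&\colon\ \theta_1=\dots=\theta_n,\\
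 H_1(\rho)&\colon\ \theta_t=\vartheta(t/n)\text{ for all $t$ and some }
 \vartheta\in\cH_\beta\text{ with }d(\vartheta)\ge\rho .
\end{align*}
The minimax risk is
$\cR_n(\rho)=\inf_\phi\{\sup_{H_0}\E\phi+\sup_{H_1(\rho)}\E(1-\phi)\}$, where the
infimum runs over all tests.

We call $g$ \emph{curved} if $g''(v_0)[u,u]\ne0$ for some interior point $v_0$ of
$K$ and some $u\perp\nabla g(v_0)$. We call $g$ \emph{flat} if there is an $r_0>0$
such that $g(v+u)=g(v)$ whenever $v\in K$, $u\perp\nabla g(v)$ and $|u|\le r_0$.
We put $\kappa=0$ if $g$ is flat and $\kappa=1$ otherwise.

\begin{theorem}\label{thm:minimax}
Let $q>1$, $0<\alpha\le1$ and $\alpha\le\beta\le\infty$. Let $g$ be flat or
curved, and let $L$ be sufficiently large in terms of $g$ and $K$. Then, with
$\rho_n$ as in \eqref{eq:rate} and for every sequence $A_n\to\infty$,
\[
 \cR_n(A_n\rho_n)\to0\qquad\text{and}\qquad\cR_n(\rho_n/A_n)\to1 .
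\]
\end{theorem}

\begin{example}\label{ex:g}
The variance, the skewness and the kurtosis are curved. Affine functions and
ratios of two affine functions are flat. Every function which is real-analytic on
a connected neighbourhood of $K$ is either flat or curved.
\end{example}

\begin{example}\label{ex:process}
Let $(Z_t)_{t\in\Z}$ be a non-constant stationary Bernoulli shift with
$\E Z_0^{2m}<\infty$ and $\norm{Z_0^j-(Z_0^{*,u})^j}_2=O(|u|^{-q})$ for $j\le m$.
The dependence condition of \citet{DGS} implies this with $q=2$. Let
$X_t=a(t/n)+\sigma(t/n)Z_t$, where $a$ and $\sigma$ are piecewise
$\alpha$-H\"older and $\inf\sigma>0$. Then (A1) and (A2) hold for suitable $K$ and
$L$, and $H_0$ is true for the skewness and the kurtosis.
\end{example}

Taking $\beta=\infty$ gives the following consequence for change-point problems.

\begin{corollary}\label{cor:rootn}
For curved $g$, the separation rate for abrupt changes is
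$n^{-1/2}+n^{-2\alpha q/(2\alpha+q)}$. It is of order $n^{-1/2}$ if and only if
$\alpha\ge q/(4q-2)$. For flat $g$, the rate is $n^{-1/2}$ for every $\alpha>0$.
\end{corollary}

We now construct the statistic. Fix an integer $R\ge\max(2q,1/\alpha)$ and put
$N=3R+1$. For $y_0,\dots,y_R\in\R^m$, let
\[
 F(y_0,\dots,y_R)=\sum_{r=0}^R\frac{(R-r)!}{R!}
 \sum_{1\le i_1<\dots<i_r\le R}
 g^{(r)}(y_0)[y_{i_1}-y_0,\dots,y_{i_r}-y_0].
\]
This function is affine in each of $y_1,\dots,y_R$, and $F(y_0,y,\dots,y)$ is the
Taylor polynomial of $g$ at $y_0$. For $\by=(y_1,\dots,y_N)\in(\R^m)^N$, we always
denote by $y_0$ the coordinatewise median of the $2R+1$ vectors
$y_{R+1},\dots,y_N$, and we write $F(\by)=F(y_0,\dots,y_R)$. Given $k\in\N$, define
\begin{equation}\label{eq:G}
 G(\by)=F(\by)\min\Big\{1,\frac{\Lambda}{w(\by)}\Big\},\qquad
 w(\by)=\prod_{r=1}^R(1+|y_r|),\qquad \Lambda=k^{q-1}.
\end{equation}

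We call the lengths $k=k_n$ and $\ell=\ell_n$ \emph{admissible} if $\ell$ is a
multiple of $3Nk$ and
\[
 k\to\infty,\qquad k^2=O(\ell),\qquad \ell=o(n).
\]
Put $b=\lfloor n/(6\ell)\rfloor$. For $1\le j\le2b$, let
$B_j^+=\{3(j-1)\ell+1,\dots,3j\ell\}$, and let the \emph{block} $B_j$ be its middle
third. Each block is a union of $\ell/(3Nk)$ of the \emph{cells}
$\cC_i=\{3Nk(i-1)+1,\dots,3Nki\}$, $i\in\Z$. We cut a cell into $N$ intervals
$I_1^+,\dots,I_N^+$ of length $3k$, with middle thirds $I_1,\dots,I_N$. Its local
sample moments are
\[
 \by=(y_1,\dots,y_N),\qquad y_r=\frac1k\sum_{t\in I_r}Y_t .
\]
Let $W_j$ be the average of $G(\by)$ over the cells in $B_j$. Our statistic is the
U-statistic
\begin{equation}\label{eq:U}
 U_n=\frac1{b(b-1)}\sum_{1\le i\ne j\le b}
 \frac{(W_{2i-1}-W_{2j-1})(W_{2i}-W_{2j})}{2}=\frac1{b-1}\sum_{i=1}^bQ_i ,
\end{equation}
where
\[
 Q_i=\Big(W_{2i-1}-\frac1b\sum_{j=1}^bW_{2j-1}\Big)
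     \Big(W_{2i}-\frac1b\sum_{j=1}^bW_{2j}\Big).
\]
Its accuracy is governed by
\[
 \eta_n=k^{-q}+\kappa(k/n)^{2\alpha},\qquad r_n=\eta_n+(n\ell)^{-1/4}.
\]

\begin{theorem}\label{thm:U}
Let $k$ and $\ell$ be admissible.
\begin{enumerate}
\item[(i)] We have $\sup_{H_0}\E|U_n|=O(r_n^2)$.
\item[(ii)] If $\rho=\rho(n)$ satisfies $\rho/(r_n+(\ell/n)^\beta)\to\infty$, then
$U_n/d(\vartheta)^2\to1$ in probability, uniformly over $H_1(\rho)$.
\end{enumerate}
\end{theorem}

To obtain critical values, we use the self-normalized statistic
\[
 T_n=\sum_{i=1}^bQ_i\Big/\Big(\sum_{i=1}^bQ_i^2\Big)^{1/2},\qquad 0/0:=0,
\]
and the following additional assumption, in which $p>2$ is fixed.
\begin{enumerate}
\item[(A3)] We have $Y_t\in\mathbb L^p$, (A1) holds with $\norm{\cdot}_p$ in place
of $\norm{\cdot}_2$, and $\Var(\sum_{t\in I}\nabla g(\mu_t)^\top Y_t)\ge|I|/L$ for
every interval $I$ with $|I|\ge L$.
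\end{enumerate}

\begin{theorem}\label{thm:CLT}
Let $k$ and $\ell$ be admissible.
\begin{enumerate}
\item[(i)] If $\eta_n=o((n\ell)^{-1/4})$, then $T_n\to N(0,1)$ in distribution,
uniformly over all laws in $H_0$ which satisfy \textup{(A3)}.
\item[(ii)] Under the condition of Theorem~\ref{thm:U}(ii), $T_n\to\infty$ in
probability, uniformly over $H_1(\rho)$.
\end{enumerate}
\end{theorem}

For instance, if $\alpha\ge1/2$ and $k\asymp\sqrt\ell$, part (i) applies whenever
$n^{1/(2q-1)}\ll\ell\ll n$. The number of blocks may thus be much larger than
their length.

\begin{corollary}\label{cor:pivotal}
Suppose that $q/(4q-4)<\beta<\infty$ and, if $\kappa=1$, that
$\alpha q/(2\alpha+q)>\beta/(4\beta+1)$. Take
$\ell\asymp n^{(4\beta-1)/(4\beta+1)}$ and
$k=\lceil(\rho_n^{-1}\log n)^{1/q}\rceil$. The test which rejects when $T_n$
exceeds the $(1-\gamma)$-quantile of $N(0,1)$ has asymptotic level $\gamma$ under
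\textup{(A3)}. Its power tends to one uniformly over $H_1(A_n\rho_n)$ for every
$A_n\to\infty$.
\end{corollary}

\begin{remark}
The proofs of Theorems~\ref{thm:U} and~\ref{thm:CLT} do not use that the
coordinates of $Y_t$ are powers of one variable. These results therefore also
cover autocorrelations and regression coefficients.
\end{remark}

\begin{remark}
Theorem~\ref{thm:minimax} concerns rates, and we have not optimized constants.
The tuning of the test uses $\alpha$, $q$ and $\beta$. The lower bounds use bounded
observations and one-sided representations, so they persist under these
restrictions. They do use that the dependence may vary in time, and we make no
claim of optimality for submodels with stationary errors.
\end{remark}

\section{Proofs}

Throughout, $C$ and $c$ denote positive constants which may change from line to
line. They depend only on the fixed quantities of Section~2 and on the bound for
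$k^2/\ell$. All inequalities are meant for sufficiently large $n$. Uniform
statements are proved along arbitrary sequences of laws.

\subsection{Proof of Theorem~\ref{thm:minimax}}

\emph{Upper bound.} Since $\cR_n$ is non-increasing, we may assume
$A_n\le\log n$. Put $k=\lceil\rho_n^{-1/q}\rceil$. If $\beta<\infty$, let $\ell$ be
the least multiple of $3Nk$ exceeding $n\rho_n^{1/\beta}$. As $\rho_n$ is at least
each of the three terms in \eqref{eq:rate}, we have, in this order,
\[
 (n^2\rho_n^{1/\beta})^{-1/4}\le\rho_n,\qquad
 \rho_n^{-2/q}\le n\rho_n^{1/\beta},\qquad
 \kappa(\rho_n^{-1/q}/n)^{2\alpha}\le\rho_n .
\]
Hence $k$ and $\ell$ are admissible and $r_n+(\ell/n)^\beta\le C\rho_n$. If
$\beta=\infty$, we take $\ell\asymp n/A_n$. Then $k^2\le Cn^{1/q}=o(\ell)$ and
$r_n\le CA_n^{1/4}\rho_n$. In both cases we reject when $U_n>A_n\rho_n^2$. By
Theorem~\ref{thm:U} and Markov's inequality, both error probabilities tend to zero
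uniformly.

\medskip
\emph{A family of densities.} Let $v_0$ be an interior point of $K$, chosen as in
the definition of curvedness if $g$ is curved. The moment vectors of bounded,
compactly supported densities form a convex set which is dense in the set of all
moment vectors. So $v_0$ is interior to a simplex whose vertices belong to such
densities, all supported in some interval $[-B,B]$. Mixing them with a small
multiple of the uniform density, we find a density $f_{v_0}$ on $[-B,B]$ which has
moment vector $v_0$ and is bounded above and away from zero. Let $\Sigma$ be the
covariance matrix of $\underline x=(x,\dots,x^m)^\top$ under $f_{v_0}$; it is
invertible. For $v$ in a small ball around $v_0$ contained in $K$,
\[
 f_v(x)=f_{v_0}(x)\big(1+(v-v_0)^\top\Sigma^{-1}(\underline x-v_0)\big)
\]
is a density on $[-B,B]$ with moment vector $v$, and it is bounded away from zero
uniformly in $v$. The map $v\mapsto f_v$ is affine, and
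\begin{equation}\label{eq:chi}
 \int f_vf_{v'}/f_{v_0}=1+(v-v_0)^\top\Sigma^{-1}(v'-v_0).
\end{equation}
For a function $\mu$ from $[0,1]$ to this ball, let $P_\mu$ be the law of
independent observations with densities $f_{\mu(t/n)}$. We take
$L\ge2+\sup_K|g|+2\max_{|x|\le B}|\underline x|$, so that $P_\mu$ satisfies (A1).
The next lemma, proved in Section~\ref{sec:details}, shows that certain mixtures of
these laws satisfy (A1) as well. From now on, $S=(S_j)_{j\ge0}$ is a sequence of
independent symmetric signs.

\begin{lemma}\label{lem:hidden}
Let $\tau\in\N$ and $j(t)=\lceil t/\tau\rceil$, and let
$v_t\colon\{-1,1\}^2\to\R^m$ satisfy $|v_t-v_0|\le a$. Given $S$, let
$X_1,\dots,X_n$ be independent with densities $f_{v_t(S_{j(t)-1},S_{j(t)})}$. There
is a $c_0>0$, not depending on $n$, $\tau$ or the $v_t$, such that the
unconditional law has a representation satisfying \textup{(A1)} whenever
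$a\le c_0\tau^{-q/2}$.
\end{lemma}

It suffices to show $\cR_n(3\rho/A_n)\to1$ when $\rho$ is the largest of the three
terms in \eqref{eq:rate}. The first term is smaller than the second if
$\beta<1/4$, and the second is smaller than the first if $\beta=\infty$.

\medskip
\emph{The first term.} Let $\beta<\infty$. Fix a non-zero smooth function $\psi$
with support in $(0,1)$. For $\tau\le n$ and small $a$, put
\begin{equation}\label{eq:bumps}
 \mu^S(x)=v_0+a\,\nabla g(v_0)\sum_{j=1}^{\lfloor n/\tau\rfloor}
 S_j\,\psi(nx/\tau-j+1),\qquad\vartheta^S=g\circ\mu^S .
\end{equation}
The derivatives of order $i\ge0$ of $\mu^S-v_0$ and of $\vartheta^S-g(v_0)$ are
$O(a(n/\tau)^i)$. If $a\le c(\tau/n)^\beta$ with $c$ small, it follows that
$\vartheta^S\in\cH_\beta$ and, as $\alpha\le\beta$, that (A2) holds. On each of the
intervals carrying a bump,
$\vartheta^S=g(v_0)\pm a|\nabla g(v_0)|^2\psi+O(a^2)$, and these intervals cover at
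least half of $[0,1]$. Hence $d(\vartheta^S)\ge c_1a$ for some $c_1>0$, and
$P_{\mu^S}\in H_1(c_1a)$ for every $S$.

Now let $\beta\ge1/4$, $\tau=\lceil n^{(4\beta-1)/(4\beta+1)}\rceil$ and
$a=A_n^{-1/2}n^{-2\beta/(4\beta+1)}$. By \eqref{eq:chi} and $1+x\le e^x$,
\[
 1+\chi^2(\E P_{\mu^S},P_{v_0})\le\cosh(C\tau a^2)^{n/\tau}
 \le\exp(Cn\tau a^4)\to1 .
\]
Since $P_{v_0}\in H_0$, we get $\cR_n(c_1a)\to1$, as required. For $\beta=\infty$,
we use $\mu=v_0+a\nabla g(v_0)\one_{(1/2,1]}$ with $a=(A_nn)^{-1/2}$. Then
$1+\chi^2(P_\mu,P_{v_0})\le(1+Ca^2)^n\to1$, and the same conclusion follows.

\medskip
\emph{The second term.} Let $\beta<\infty$. We use \eqref{eq:bumps} with
$\tau=\lceil n^{2\beta/(2\beta+q)}\rceil$ and $a=c\tau^{-q/2}\le c(\tau/n)^\beta$,
where $c$ is small. The mixture $\E P_{\mu^S}$ has the constant moment vector
$v_0$, and it satisfies (A1) by Lemma~\ref{lem:hidden}. So a mixture of laws in
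$H_1(c_1a)$ belongs to $H_0$. Therefore $\cR_n(c_1a)=1$, and
$a\asymp n^{-\beta q/(2\beta+q)}$.

\medskip
\emph{The third term.} Let $g$ be curved. By the implicit function theorem, there
is a smooth curve $\gamma$ with $\gamma(0)=v_0$, $\gamma'(0)=u$ and
$g\circ\gamma\equiv g(v_0)$. Differentiating twice gives
$\nabla g(v_0)^\top\gamma''(0)=-g''(v_0)[u,u]\ne0$. For small $r$ and
$\omega\in[0,\pi/2]$, put
\[
 v(r,\omega)=\E\,\gamma\big(r(S_0\cos\omega+S_1\sin\omega)\big)
 =v_0+\tfrac12r^2\gamma''(0)+O(r^4).
\]
Then $g(v(r,\omega))-g(v_0)=r^2\Xi(r,\omega)$ for a smooth function $\Xi$ such that
$\Xi(0,\omega)$ is a non-zero constant. Replacing $g$ by $-g$, we may assume that
this constant is positive. For small $s$, the equation
$r\,\Xi(r,\omega)^{1/2}=s$ has a unique small solution $r(s,\omega)$, which is
smooth. It satisfies
\[
 g\big(v(r(s,\omega),\omega)\big)=g(v_0)+s^2,\qquad
 |r|+|\partial_\omega r|\le C|s|,\qquad r(s,0)=r(s,\pi/2),
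\]
because $r(0,\omega)=0$ and $v(\cdot,0)=v(\cdot,\pi/2)$.

Let $\tau=\lceil n^{2\alpha/(2\alpha+q)}\rceil$ and
$a=c\tau^{-q/2}\le c(\tau/n)^\alpha$, with $c$ small. Put $\psi_0(x)=x$ if
$\beta<\infty$ and $\psi_0=\one_{(1/2,1]}$ if $\beta=\infty$. For
$j-1\le nx/\tau\le j$ and $\omega=\frac\pi2(nx/\tau-j+1)$, define
\[
 \mu^S(x)=\gamma\Big(r\big(a\psi_0(x),\omega\big)
 \big(S_{j-1}\cos\omega+S_j\sin\omega\big)\Big).
\]
The two definitions at $nx/\tau=j$ agree. We have $|\mu^S-v_0|\le Ca$, and $\mu^S$
is Lipschitz with constant $Can/\tau$ on each interval of continuity of $\psi_0$.
There, its $\alpha$-H\"older constant is at most $Ca(n/\tau)^\alpha\le L$. Since
$\mu^S$ stays on a level set, $P_{\mu^S}\in H_0$ for every $S$.

The mixture $\E P_{\mu^S}$ satisfies (A1) by Lemma~\ref{lem:hidden}. Its moment
vectors are $\E\mu^S(t/n)$, so it satisfies (A2), and its parameter is
$\theta_t=g(v_0)+a^2\psi_0(t/n)^2$. Thus a mixture of laws in $H_0$ belongs to
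$H_1(c_2a^2)$, where $c_2=d(\psi_0^2)>0$. Hence $\cR_n(c_2a^2)=1$, and
$a^2\asymp n^{-2\alpha q/(2\alpha+q)}$. \qed

\subsection{Outline of the proof of Theorem~\ref{thm:U}}\label{sec:outline}

We state four lemmas and deduce the theorem from them. The lemmas are proved in
Section~\ref{sec:details}. Put $\lambda(\by)=\min\{w(\by),\Lambda\}$, and write
$\osc(f,A)=\sup_{x,y\in A}|f(x)-f(y)|$. A cell is called \emph{regular} if it lies
within one of the intervals in (A2). Let $L_j$ be the number of irregular cells in
$B_j$, so that $\sum_jL_j\le L$.

The first two lemmas hold for any $\R^m$-valued functions $Y_t\in\mathbb L^p$ of
the innovations which satisfy (A2) and, with the norm $\norm{\cdot}_p$, also (A1).
Here $p\ge2$. For Theorem~\ref{thm:U} we only need $p=2$.

\begin{lemma}\label{lem:cell}
The local sample moments $\by$ of a cell $\cC$ satisfy
\[
 \norm{\lambda(\by)}_p\le C,\qquad\norm{G(\by)-G(\E\by)}_p\le Ck^{-1/2}.
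\]
If $\cC$ is regular and $t\in\cC$, then
$|\E G(\by)-\theta_t|\le C(\osc(\theta,\cC)+\eta_n+n^{-1/2})$.
\end{lemma}

\begin{lemma}\label{lem:block}
We have $\norm{W_j-\E W_j}_p\le C\ell^{-1/2}$ and, for $t\in B_j$,
\[
 |\E W_j-\theta_t|\le C\big(\osc(\theta,B_j)+\eta_n+n^{-1/2}+L_j\ell^{-1/2}\big).
\]
\end{lemma}

Next we make the blocks independent. For $t\in B_j$, let
$Y_t'=\E[Y_t\mid\varepsilon_u,u\in B_j^+]$. A prime indicates that a quantity is
computed from the $Y_t'$. These vectors have mean $\mu_t$ and satisfy (A1), so both
lemmas apply to them. The variables $W_1',\dots,W_{2b}'$ are independent. Let
$\bar\theta$ be the common value of the $\theta_t$ under $H_0$, and
$\bar\theta=\int_0^1\vartheta$ under the alternative. Put
\[
 a_j=\E W_j'-\bar\theta,\qquad Z_j=W_j'-\E W_j',\qquad
 D^2=\frac1b\sum_{j=1}^{2b}a_j^2 .
\]

\begin{lemma}\label{lem:decouple}
We have $\norm{W_j-W_j'}_2\le C\ell^{-q/2}$ and
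\[
 \sum_{i=1}^b\E|Q_i-Q_i'|\le Cb(\eta_n^2+\eta_nD).
\]
\end{lemma}

\begin{lemma}\label{lem:means}
Under $H_0$, we have $D\le C(\eta_n+n^{-1/2})$. In the setting of
Theorem~\ref{thm:U}(ii), with $d=d(\vartheta)$,
\[
 D^2\sim2d^2,\qquad \E U_n'\sim d^2,\qquad \max_ja_j^2=o(bd^2).
\]
\end{lemma}

Let $\Pi=(\one_{i=j}-1/b)_{i,j\le b}$ be the centring projection. We write $a^o$
and $a^e$ for the vectors of the $a_j$ with odd and even indices, and similarly
$Z^o$ and $Z^e$. Then
\begin{equation}\label{eq:bilinear}
 (b-1)U_n'=(a^o+Z^o)^\top\Pi(a^e+Z^e),\qquad(b-1)\E U_n'=(a^o)^\top\Pi a^e .
\end{equation}
The $Z_j$ are independent and centred, with variances at most $C/\ell$. As $\Pi$
has operator norm one and squared Frobenius norm $b-1$, we obtain
\[
 \Var(U_n')\le Cb^{-1}(\ell^{-2}+\ell^{-1}D^2)\le C\big((n\ell)^{-1}+n^{-1}D^2\big).
\]
Together with Lemma~\ref{lem:decouple} and $n^{-1/2}\le r_n$, this gives
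\[
 \E|U_n-\E U_n'|\le C(r_n^2+r_nD),\qquad|\E U_n'|\le CD^2 .
\]
Both parts of Theorem~\ref{thm:U} now follow from Lemma~\ref{lem:means}. \qed

\subsection{Proof details}\label{sec:details}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Note that $\tau a^2\le c_0^2$. For $s\in\{-1,1\}^2$, put
$\varphi_t(s,x)=\log(f_{v_t(s)}(x)/f_{v_0}(x))$. On $[-B,B]$, this function is
bounded by $Ca$ and Lipschitz in $x$ with constant $Ca$. Expanding the logarithm
and using \eqref{eq:chi}, we get
\begin{equation}\label{eq:drift}
 \Big|\int\varphi_t(s,x)f_v(x)\,dx\Big|\le Ca^2\qquad\text{if }|v-v_0|\le a .
\end{equation}
For $(j-1)\tau\le t\le j\tau$, let
$\Gamma_{j,t}(s)=\sum_{i=(j-1)\tau+1}^t\varphi_i(s,X_i)$, and write
$|\Gamma|=\max_s|\Gamma(s)|$. Let $z_j$ be the logarithm of the odds of $S_j=1$
given $X_1,\dots,X_{j\tau}$, so that $z_0=0$. By Bayes' formula, the conditional
probability $\pi_{j,t}(s)$ of $(S_{j-1},S_j)=s$ given $X_1,\dots,X_t$ is
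proportional to $\exp(s_1z_{j-1}/2+\Gamma_{j,t}(s))$. In particular,
$z_j=\Theta(z_{j-1},\Gamma_{j,j\tau})$, where
\[
 \Theta(z,\Gamma)=\log\sum_{s_1=\pm1}e^{s_1z/2+\Gamma(s_1,1)}
 -\log\sum_{s_1=\pm1}e^{s_1z/2+\Gamma(s_1,-1)} .
\]
The derivative $\partial_z\Theta$ is half the difference of two values of $\tanh$
whose arguments differ by at most $2|\Gamma|$. Hence
\begin{equation}\label{eq:Theta}
 |\Theta(z,\Gamma)-\Theta(z^*,\Gamma^*)|\le|\Gamma|\,|z-z^*|+2|\Gamma-\Gamma^*| .
\end{equation}

As $v\mapsto f_v$ is affine, for $(j-1)\tau\le t<j\tau$ the conditional density of
$X_{t+1}$ given the past is $f_{\bar v}$, with
$\bar v=\sum_s\pi_{j,t}(s)v_{t+1}(s)$. Let $\Psi_v$ be the quantile function of
$f_v$. Following \citet{Ro}, we take uniform innovations and define recursively
$X_{t+1}=\Psi_{\bar v}(\varepsilon_{t+1})$. This yields the required law. Since the
densities are bounded away from zero, $\sup|\Psi_v-\Psi_{v'}|\le C|v-v'|$.

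Replace $\varepsilon_u$, $1\le u\le n$, by an independent copy and mark the new
quantities by a star. For fixed $j$, put $\delta_{j-1}=|z_{j-1}-z_{j-1}^*|$ and
$\gamma_t=|\Gamma_{j,t}-\Gamma_{j,t}^*|$. The probabilities $\pi_{j,t}$ are
Lipschitz functions of $z_{j-1}$ and $\Gamma_{j,t}$, and $|v_{t+1}-v_0|\le a$. For
$t+1\ne u$ we therefore have
\begin{equation}\label{eq:recursion}
 |X_{t+1}-X_{t+1}^*|\le Ca(\delta_{j-1}+\gamma_t),\qquad
 \gamma_{t+1}\le\gamma_t+Ca^2(\delta_{j-1}+\gamma_t).
\end{equation}
For $j=j(u)$, we have $\delta_{j-1}=0$ and $\gamma_u\le Ca$. As
$(1+Ca^2)^\tau\le C$, it follows that $\gamma_t\le Ca$ and
$|X_t-X_t^*|\le Ca^2$ for $u<t\le j\tau$, and that $\delta_j\le Ca$. For $j>j(u)$,
we start from $\gamma_{(j-1)\tau}=0$. Now \eqref{eq:recursion} gives
$\gamma_t\le C\tau a^2\delta_{j-1}$ and $|X_t-X_t^*|\le Ca\delta_{j-1}$ for
$j(t)=j$. By \eqref{eq:Theta},
\[
 \delta_j\le\big(|\Gamma_{j,j\tau}|+C\tau a^2\big)\delta_{j-1}.
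\]
Condition on $\varepsilon_1,\dots,\varepsilon_{(j-1)\tau}$ and on the copy of
$\varepsilon_u$. This fixes $\delta_{j-1}$. By \eqref{eq:drift},
$\Gamma_{j,j\tau}(s)$ is a sum of $\tau$ martingale differences bounded by $Ca$,
plus a term bounded by $C\tau a^2$. Its conditional second moment is thus at most
$Cc_0^2$. For small $c_0$ we conclude that
$\norm{\delta_j}_2\le\frac12\norm{\delta_{j-1}}_2$. Since the observations are
bounded, we obtain for $t>u$
\[
 \norm{Y_t-Y_t^{*,u}}_2\le Ca^22^{-(t-u)/\tau}
 \le Cc_0^2\tau^{-q}2^{-(t-u)/\tau}\le Cc_0^2(1+t-u)^{-q}.
\]
The left-hand side is at most $L$ for $t=u$, and it vanishes if $t<u$ or $u\le0$.
So (A1) holds if $c_0$ is small.
\end{proof}

For the remaining proofs we need some properties of $F$ and $G$. We put
$|\by|=\max_r|y_r|$; the median $y_0$ is a Lipschitz function of $\by$. When $F$ is
differentiated with respect to its first argument, the sum telescopes and leaves
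\begin{equation}\label{eq:telescope}
 \partial_0F(y_0,\dots,y_R)[h]=\frac1{R!}\,g^{(R+1)}(y_0)[h,y_1-y_0,\dots,y_R-y_0].
\end{equation}
As a multi-affine function of $y_1,\dots,y_R$, the function $F$ has coefficients
which are smooth and compactly supported in $y_0$. Hence $|F|+|\nabla F|\le Cw$.
Since $\log w$ is Lipschitz, both $|G(\by)|$ and the local Lipschitz constant of
$G$ at $\by$ are at most $C\lambda(\by)$. Moreover,
$\lambda(\by+\be)\le2^R\lambda(\by)$ for $|\be|\le1$. It follows that, for all $\by$
and $\be$,
\begin{align}
 |G(\by)|\le C\lambda(\by),\qquad|G(\by+\be)-G(\by)|&\le C\Lambda|\be|,
 \label{eq:global}\\
 |G(\by+\be)-G(\by)|&\le C\lambda(\by)|\be|+C\Lambda|\be|^2 .\label{eq:local}
\end{align}
Finally, $G=F$ on any fixed bounded set once $n$ is large, because
$\Lambda\to\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Put $\bn=\E\by$, $\widetilde y_r=\E[y_r\mid\varepsilon_u,u\in I_r^+]$ and
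$\be=\by-\ty$. The vectors $\widetilde y_1,\dots,\widetilde y_N$ are independent,
and their means $\nu_r$ are bounded. By (A1) and Lemma~\ref{lem:ES},
\begin{equation}\label{eq:basic}
 \norm{\by-\bn}_p+\norm{\ty-\bn}_p\le Ck^{-1/2},\qquad
 \norm{\be}_p\le Ck^{1/2-q},\qquad\Lambda\norm{\be}_p\le Ck^{-1/2}.
\end{equation}
Let $\Omega=\{|\ty-\bn|>1\}$. Since $w$ is a product, independence and a union
bound give
\begin{equation}\label{eq:weight}
 \norm{w(\ty)}_p\le C,\qquad
 \E\big[w(\ty)^p\one_\Omega\big]\le C\sum_{r=1}^N\E|\widetilde y_r-\nu_r|^p
 \le Ck^{-p/2}.
\end{equation}
These bounds also hold with $2$ in place of $p$. The first two assertions follow
from them and from the inequalities
\begin{align*}
 \lambda(\by)&\le2^Rw(\ty)+\Lambda|\be|,\\
 |G(\by)-G(\bn)|&\le C\Lambda|\be|+C|\ty-\bn|+Cw(\ty)\one_\Omega .
\end{align*}

Now let $\cC$ be regular and $\Delta=(k/n)^\alpha$. All $\mu_s$ with $s\in\cC$, and
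hence $\nu_0,\dots,\nu_N$, are within $C\Delta$ of $\mu_t$. Note that
$\Delta^R\le k/n\le Cn^{-1/2}$. We pass from $\E G(\by)$ to $\theta_t$ in four
steps.

\emph{Step 1: decoupling.} Put $e_0=y_0-\widetilde y_0$, so that $|e_0|\le C|\be|$,
and let
\[
 \mathcal E=G(\by)-G(\ty)-\sum_{r=0}^R\partial_rF(\nu_0,\dots,\nu_R)[e_r].
\]
We use Taylor's formula for $F$ on $\Omega^c\cap\{|\be|\le1\}$, the bound
\eqref{eq:global} on $\{|\be|>1\}$, and \eqref{eq:local} on $\Omega$. This gives
\[
 |\mathcal E|\le C\big(|\ty-\bn|+w(\ty)\one_\Omega\big)|\be|+C\Lambda|\be|^2 .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:basic} and \eqref{eq:weight},
\[
 \E|\mathcal E|\le C\big(k^{-1/2}k^{1/2-q}+k^{q-1}k^{1-2q}\big)\le Ck^{-q}.
\]
We have $\E e_r=0$ for $r\ge1$, and
$|\partial_0F(\nu_0,\dots,\nu_R)|\le C\Delta^R$ by \eqref{eq:telescope}. Therefore
$|\E G(\by)-\E G(\ty)|\le C(k^{-q}+\Delta^R)$.

\emph{Step 2: removing the damping.} Since $\{w(\ty)>\Lambda\}\subset\Omega$,
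\[
 \E|G(\ty)-F(\ty)|\le C\,\E\big[w(\ty)\one_{w(\ty)>\Lambda}\big]
 \le C\Lambda^{-1}\E\big[w(\ty)^2\one_\Omega\big]\le Ck^{-q}.
\]

\emph{Step 3: removing the pilot estimator.} By independence and multi-affinity,
$\E F(\ty)=\E F(\widetilde y_0,\nu_1,\dots,\nu_R)$. By \eqref{eq:telescope},
\[
 |F(\widetilde y_0,\nu_1,\dots,\nu_R)-F(\mu_t,\nu_1,\dots,\nu_R)|
 \le C\big(|\widetilde y_0-\mu_t|+\Delta\big)^{R+1}.
\]
Each coordinate of $\widetilde y_0-\mu_t$ is bounded in absolute value by at least
$R+1$ of the independent variables $|\widetilde y_r-\mu_t|$, $r>R$. Summing over
the subsets $A$ of $\{R+1,\dots,N\}$ with $R+1$ elements, we get
\[
 \E|\widetilde y_0-\mu_t|^{R+1}\le C\sum_A\prod_{r\in A}\E|\widetilde y_r-\mu_t|
 \le C(k^{-1/2}+\Delta)^{R+1}\le C(k^{-q}+\Delta^R).
\]

\emph{Step 4: the drift.} The number $F(\mu_t,\nu_1,\dots,\nu_R)$ is the average of
$F(\mu_t,\mu_{s_1},\dots,\mu_{s_R})$ over $s_r\in I_r$. We have
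\[
 F(\mu_t,\mu_{s_1},\dots,\mu_{s_R})
 =\theta_t+\frac1R\sum_{r=1}^R\nabla g(\mu_t)^\top(\mu_{s_r}-\mu_t)+O(\Delta^2)
 =\frac1R\sum_{r=1}^R\theta_{s_r}+O(\Delta^2).
\]
This is $\theta_t+O(\osc(\theta,\cC)+\Delta^2)$, which finishes the proof if
$\kappa=1$.

If $g$ is flat, write $\mu_s=\mu_t+u_s+h_s\nabla g(\mu_t)$ with
$u_s\perp\nabla g(\mu_t)$. Then $g(\mu_t+u_s)=\theta_t$. As $|\nabla g|\ge c$ on $K$
and $\Delta\to0$, the mean value theorem gives $|h_s|\le C|\theta_s-\theta_t|$.
Moreover, the symmetric forms $g^{(r)}(\mu_t)$, $r\ge1$, vanish on
$\nabla g(\mu_t)^\perp$. Hence
$F(\mu_t,\mu_t+u_{s_1},\dots,\mu_t+u_{s_R})=\theta_t$, and so
$F(\mu_t,\mu_{s_1},\dots,\mu_{s_R})=\theta_t+O(\osc(\theta,\cC))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $\xi_i$ be the value of $G(\by)$ on the cell $\cC_i$. We regard
$(\varepsilon_u)_{u\in\cC_{i'}}$ as a single innovation, and denote by
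$\xi_i^{(i')}$ the variable obtained by replacing it with an independent copy. We
claim that
\begin{equation}\label{eq:renorm}
 \norm{\xi_i-\xi_i^{(i')}}_p\le Ck^{-1/2}(1+|i-i'|)^{-q}.
\end{equation}
For $|i-i'|\le1$, this follows from Lemma~\ref{lem:cell}. Otherwise the two cells
are at distance at least $k|i-i'|$. By Lemma~\ref{lem:ES}, the replacement changes
each $Y_t$, $t\in\cC_i$, by at most $Ck^{1/2}(k|i-i'|)^{-q}$ in $\mathbb L^p$.
Multiplying by the Lipschitz constant $Ck^{q-1}$ from \eqref{eq:global} gives
\eqref{eq:renorm}. Since $q>1$, Lemma~\ref{lem:ES}(ii) yields
$\norm{W_j-\E W_j}_p\le Ck^{-1/2}(k/\ell)^{1/2}$.

For the bias, we average the bound of Lemma~\ref{lem:cell} over the regular cells.
An irregular cell satisfies $|\E\xi_i|\le C\,\E\lambda(\by)\le C$, and its weight in
$W_j$ is $3Nk/\ell\le C\ell^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
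By Lemma~\ref{lem:ES}, the vector $\be=\by-\by'$ of any cell in a block satisfies
$\norm{\be}_2\le C\ell^{1/2-q}$. The condition $k^2=O(\ell)$ gives
\begin{equation}\label{eq:scales}
 \Lambda^2\norm{\be}_2^2\le C\ell^{q-1}\ell^{1-2q}=C\ell^{-q},\qquad
 \ell^{-q/2}\le C\eta_n .
\end{equation}
The first assertion now follows from \eqref{eq:global}.

Put $V_j=W_j-\bar\theta$ and $V_j'=W_j'-\bar\theta$. Then $|V_j'|\le C\Lambda$ and
$\norm{V_j'}_2\le|a_j|+C\ell^{-1/2}$. Consider a cell in $B_i$, and let $j\ne i$.
The variables $\lambda(\by')$ and $V_j'$ are independent. Hence \eqref{eq:local},
Lemma~\ref{lem:cell} and \eqref{eq:scales} give
\begin{align*}
 \E\big[|G(\by)-G(\by')|\,|V_j'|\big]
 &\le C\norm{\lambda(\by')}_2\norm{V_j'}_2\norm{\be}_2+C\Lambda^2\norm{\be}_2^2\\
 &\le C\big(\ell^{1/2-q}|a_j|+\ell^{-q}\big)\le C(\eta_n|a_j|+\eta_n^2),
\end{align*}
where we used $\ell^{1/2-q}\le\ell^{-q/2}$. Averaging over the cells gives the same
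bound for $\E|(V_i-V_i')V_j'|$. By the first assertion,
$\E|(V_i-V_i')(V_j-V_j')|\le C\ell^{-q}$. Thus
\[
 \E|V_iV_j-V_i'V_j'|\le C\big(\eta_n^2+\eta_n(|a_i|+|a_j|)\big),\qquad i\ne j.
\]
Finally, $Q_i=\sum_{j,j'}\Pi_{ij}\Pi_{ij'}V_{2j-1}V_{2j'}$ involves only products
of different blocks, and the absolute row and column sums of $\Pi$ are at most $2$.
Summing over $i$ and using $\sum_j|a_j|\le\sqrt2\,bD$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:means}]
Since $b^{-1}\sum_jL_j^2/\ell\le C/n$, the bound under $H_0$ follows from
Lemma~\ref{lem:block}.

Under the alternative, let $\delta=6\ell/n$ and $E_i=((i-1)\delta,i\delta]$. This
interval contains $t/n$ for all $t\in B_{2i-1}\cup B_{2i}$. We identify $a^o$ and
$a^e$ with the step functions which equal $a_{2i-1}$ and $a_{2i}$ on $E_i$,
$i\le b$, and vanish elsewhere. By Lemma~\ref{lem:block},
\[
 \int_0^1(a^o-\vartheta+\bar\theta)^2
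 \le C\Big(\delta\sum_{i=1}^b\osc(\vartheta,E_i)^2
 +\delta\sup|\vartheta-\bar\theta|^2+\eta_n^2+\frac1n\Big),
\]
and likewise for $a^e$. We have $r_n+\delta^\beta=o(d)$. Applying
Lemma~\ref{lem:approx} and letting first $n$ and then $A$ tend to infinity, we see
that the right-hand side is $o(d^2)$. Consequently, $\int(a^o)^2$, $\int(a^e)^2$ and
$\int a^oa^e$ are all equivalent to $d^2$, while $\int a^o$ and $\int a^e$ are
$o(d)$. As $b\delta\to1$, the first two assertions follow from
\eqref{eq:bilinear}. For the last one, we integrate over $E_i$ to get
\[
 \delta a_{2i-1}^2\le2\delta\sup|\vartheta-\bar\theta|^2
 +2\int_0^1(a^o-\vartheta+\bar\theta)^2=o(d^2),
\]
and we argue in the same way for even indices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
(i) We first show that
\begin{equation}\label{eq:varlower}
 \Var(W_j')\ge c/\ell\qquad\text{if }L_j=0 .
\end{equation}
Since $\norm{W_j-W_j'}_2=o(\ell^{-1/2})$, it suffices to consider $W_j$. For a cell
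$\cC_i\subset B_j$, put
\[
 \zeta_i=\frac1{Rk}\sum_{r=1}^R\sum_{t\in I_r}\nabla g(\mu_t)^\top
 \big(\E[Y_t\mid\varepsilon_u,u\in I_r^+]-\mu_t\big).
\]
By (A3) and Lemma~\ref{lem:ES}, each inner sum has standard deviation at least
$(k/L)^{1/2}-Ck^{3/2-q}\ge c\sqrt k$. All these sums are independent, within and
across cells. So the average of the $\zeta_i$ over $B_j$ has variance at least
$c/\ell$.

Let $\xi_i^\circ=\xi_i-G(\bn)-\zeta_i$. By Taylor's formula, on $\{|\by-\bn|\le1\}$,
\[
 \xi_i-G(\bn)=\sum_{r=0}^R\partial_rF(\nu_0,\dots,\nu_R)[y_r-\nu_r]+O(|\by-\bn|^2).
\]
Here $\partial_0F=O(\Delta)$, and $\partial_rF=\nabla g(\mu_t)/R+O(\Delta)$ for
$r\ge1$ and $t\in\cC_i$. By \eqref{eq:basic} and Lemma~\ref{lem:ES}(ii), it follows
that $\sqrt k\,\xi_i^\circ\to0$ in probability, uniformly in $i$. These variables
are bounded in $\mathbb L^p$ by Lemma~\ref{lem:cell}, so they also tend to zero in
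$\mathbb L^2$. Together with \eqref{eq:renorm}, this shows that replacing the
innovations in $\cC_{i'}$ changes $\xi_i^\circ$ in $\mathbb L^2$ by at most
$k^{-1/2}\min\{o(1),C(1+|i-i'|)^{-q}\}$. By dominated convergence and
Lemma~\ref{lem:ES}(ii), the average of the $\xi_i^\circ$ over $B_j$ has variance
$o(1/\ell)$. This proves \eqref{eq:varlower}.

Put $\sigma_n=\sqrt b/\ell$, which is of order $b(n\ell)^{-1/2}$. By the assumption
on $\eta_n$ and Lemma~\ref{lem:means}, the quantities $b\eta_n^2$, $bD^2$ and
$1/\ell$ are all $o(\sigma_n)$. In particular,
$\sum_i\E|Q_i-Q_i'|=o(\sigma_n)$ by Lemma~\ref{lem:decouple}. Write $\bar Z^o$ and
$\bar Z^e$ for the averages of the entries of $Z^o$ and $Z^e$. By
\eqref{eq:bilinear},
\[
 \sum_i(Q_i'-Z_{2i-1}Z_{2i})
 =-b\bar Z^o\bar Z^e+(Z^o)^\top\Pi a^e+(a^o)^\top\Pi Z^e+(a^o)^\top\Pi a^e .
\]
The $\mathbb L^2$-norm of the right-hand side is at most
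$C(1/\ell+(bD^2/\ell)^{1/2}+bD^2)=o(\sigma_n)$. Next, we have
$Q_i'=(Z_{2i-1}+R_i^o)(Z_{2i}+R_i^e)$ with $R_i^o=(\Pi a^o)_i-\bar Z^o$ and $R_i^e$
defined similarly, and
\[
 \sum_i\E\big[(R_i^o)^2+(R_i^e)^2\big]\le C(bD^2+1/\ell)=o(\sigma_n).
\]
Since the odd blocks are independent of the even ones,
\[
 \sum_i\E(Q_i'-Z_{2i-1}Z_{2i})^2\le\ell^{-1}o(\sigma_n)+o(\sigma_n)^2=o(\sigma_n^2).
\]
Thus replacing each $Q_i$ by $Z_{2i-1}Z_{2i}$ changes the numerator and the
denominator of $T_n$ by $o_P(\sigma_n)$.

The variables $\ell Z_{2i-1}Z_{2i}$ are independent and centred, and they are
bounded in $\mathbb L^p$ by Lemma~\ref{lem:block}. By \eqref{eq:varlower}, all but
at most $L$ of them have variance at least $c$. Lyapunov's theorem and the weak law
of large numbers for their uniformly integrable squares give $T_n\to N(0,1)$.

(ii) By Theorem~\ref{thm:U}, the numerator of $T_n$ is $(1+o_P(1))bd^2$. The
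denominator is at most $(\sum_iQ_i'^2)^{1/2}+\sum_i|Q_i-Q_i'|$, and the second term
is $o_P(bd^2)$ by Lemmas~\ref{lem:decouple} and~\ref{lem:means}. The two factors of
$Q_i'$ are independent, so
\[
 \sum_i\E Q_i'^2\le C\sum_{j=1}^{2b}(\ell^{-1}+D^2+a_j^2)^2
 \le C\big(b\ell^{-2}+bD^4+bD^2\max_ja_j^2\big).
\]
This is $o(b^2d^4)$ by Lemma~\ref{lem:means} and because
$b\ell^{-2}\le Cb^2r_n^4$. Hence $T_n\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rootn} and~\ref{cor:pivotal}]
The first corollary is Theorem~\ref{thm:minimax} with $\beta=\infty$, since
$2\alpha q/(2\alpha+q)\ge1/2$ is equivalent to $\alpha\ge q/(4q-2)$. The conditions
of the second say that the first term in \eqref{eq:rate} exceeds the others by a
power of $n$. Therefore $k^2=o(\ell)$, $\eta_n=o(\rho_n)$ and
$(n\ell)^{-1/4}\asymp(\ell/n)^\beta\asymp\rho_n$, and Theorem~\ref{thm:CLT} applies.
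\end{proof}

\subsection{Verification of examples}

\begin{proof}[Details of Example~\ref{ex:g}]
For the variance $g(x)=x_2-x_1^2$, the tangent vector $u=(1,2x_1)^\top$ gives
$g''[u,u]=-2$. Let $g$ be the skewness or the kurtosis, and let $v$ be the moment
vector of a random variable $Z$ with variance $\sigma^2$. The moment vector
$\gamma(s)$ of $Z+s$ stays on a level set. With $u=\gamma'(0)$, we therefore have
\[
 g\Big(\frac{\gamma(s)+\gamma(-s)}2\Big)=g(v)-\frac{s^2}2g''(v)[u,u]+O(s^4).
\]
The midpoint is the moment vector of $Z+sS_0$, with $S_0$ independent of $Z$. This
variable has variance $\sigma^2+s^2$, and its third and fourth cumulants agree with
those of $Z$ up to $O(s^4)$. Hence $g''(v)[u,u]$ equals $3g(v)/\sigma^2$ for the
skewness and $4(g(v)-3)/\sigma^2$ for the kurtosis. As $g$ is not constant on the
interior of $K$, it is curved.

The level sets of a ratio of affine functions are open subsets of hyperplanes, so
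such ratios are flat. Finally, let $g$ be analytic and not curved, and put
$M=|\nabla g|^2\mathrm{Id}-\nabla g\nabla g^\top$. The matrix $Mg''M$ vanishes in
the interior of $K$, hence on the whole connected neighbourhood. Near $K$, the
geodesics of the level sets are therefore straight lines. By compactness, $g$ is
flat.
\end{proof}

\begin{proof}[Details of Example~\ref{ex:process}]
The vector $Y_t$ is an affine function of $(Z_t,\dots,Z_t^m)$ whose coefficients are
polynomials in $a(t/n)$ and $\sigma(t/n)$. This gives (A1) and (A2). The skewness
and the kurtosis are invariant under changes of location and scale.
\end{proof}

\appendix
\section{Appendix}

\subsection{Moment bounds for functions of independent variables}

The following inequalities are standard; compare \citet{Wu}.

\begin{lemma}\label{lem:ES}
Let $p\ge2$, and let $Z,Z_1,\dots,Z_M\in\mathbb L^p$ be functions of independent
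random elements $(\varepsilon_u)_{u\in\Z}$ with values in $\R^m$.
\begin{enumerate}
\item[(i)] For every $A\subset\Z$,
\[
 \norm{Z-\E[Z\mid\varepsilon_u,u\notin A]}_p^2
 \le C\sum_{u\in A}\norm{Z-Z^{*,u}}_p^2 .
\]
The same bound holds for the change of $Z$ when all $\varepsilon_u$, $u\in A$, are
replaced by independent copies.
\item[(ii)] If $\norm{Z_i-Z_i^{*,u}}_p\le d_{i-u}$ for all $i$ and $u$, then
\[
 \Big\lVert\sum_{i=1}^M(Z_i-\E Z_i)\Big\rVert_p\le C\sqrt M\sum_{j\in\Z}d_j .
\]
\end{enumerate}
The functions take values in $\R^m$, whereas the state space of the
$\varepsilon_u$ may in fact be any measurable space.
\end{lemma}

\begin{proof}
Enumerate $A$ as $u_1,u_2,\dots$, and let $\mathcal G_i$ be generated by the
$\varepsilon_u$ with $u\notin A$ or $u\in\{u_1,\dots,u_i\}$. Then
\[
 \E[Z\mid\mathcal G_i]-\E[Z\mid\mathcal G_{i-1}]=\E[Z-Z^{*,u_i}\mid\mathcal G_i].
\]
The first bound follows from the inequalities of Burkholder and Minkowski and from
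martingale convergence. The second follows by the triangle inequality, since the
replacement does not affect $\E[Z\mid\mathcal G_0]$. For (ii), apply (i) with
$A=\Z$ and use $\sum_u(\sum_{i\le M}d_{i-u})^2\le M(\sum_jd_j)^2$.
\end{proof}

\subsection{Oscillation of piecewise smooth functions}

\begin{lemma}\label{lem:approx}
Let $\vartheta\in\cH_\beta$, $\bar\theta=\int_0^1\vartheta$, $A\ge2$ and
$0<\delta\le1/(AL)$. Put $E_i=((i-1)\delta,i\delta]$. Then, with $C$ depending only
on $\beta$ and $L$,
\[
 \delta\sum_{1\le i\le1/\delta}\osc(\vartheta,E_i)^2
 +\delta\sup|\vartheta-\bar\theta|^2
 \le C\Big(\frac{d(\vartheta)^2}A+(A\delta)^{2\beta}\Big).
\]
\end{lemma}

\begin{proof}
Split each interval of smoothness into intervals $J$ with lengths between $A\delta$
and $2A\delta$, and put
\[
 s_J^2=\frac1{|J|}\int_J(\vartheta-\bar\theta)^2+(A\delta)^{2\beta},
 \qquad\text{so that}\qquad
 \delta\sum_Js_J^2\le\frac{d(\vartheta)^2+(A\delta)^{2\beta}}A .
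\]
On $J$, the function $\vartheta-\bar\theta$ differs by at most $C(A\delta)^\beta$
from a polynomial $P_J$ of bounded degree, which is constant if $\beta=\infty$. All
norms on such polynomials are equivalent. After rescaling, this gives
\[
 \sup_J|P_J|+A\delta\sup_J|P_J'|\le Cs_J,\qquad
 \sup_J|\vartheta-\bar\theta|\le Cs_J .
\]
The second inequality bounds $\delta\sup|\vartheta-\bar\theta|^2$. If
$E_i\subset J$, then $\osc(\vartheta,E_i)\le C(s_J/A+(A\delta)^\beta)$, and each $J$
contains at most $2A$ such intervals. Every other $E_i$ meets at most two intervals
$J$, and its oscillation is at most a constant times the larger of their $s_J$. Each
$J$ meets at most two of these $E_i$. Summing the squares proves the lemma.
\end{proof}

\end{document}
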